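# A Randomized Reweighting Method for Sparse Optimization over Perturbed Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsest point of a polyhedron $\{x\ge0 \mid Ax\le b\}$ is hard to approximate in the worst case. We study this problem when $A$ is an arbitrary $m\times n$ matrix with entries in $[-1,1]$, perturbed by independent Gaussian noise of standard deviation $\sigma\le1$. If $b$ is fixed before the perturbation, one linear program with random weights returns, with high probability, a point of the perturbed polyhedron whose ℓ₀-norm is within a factor $\sigma^{-2}\,\mathrm{polylog}(m+n)$ of the optimum. A reweighting scheme extends this to planted right-hand sides. Under a quasi-polynomial planted clique hypothesis, no polynomial-time algorithm improves the exponent 2. If $b$ may depend arbitrarily on the perturbed matrix, we obtain the factor $\sigma^{-6/5}m^{2/5}\,\mathrm{polylog}(m+n)$. In that setting, for standard Gaussian matrices, ℓ₁ minimization and the linearized ℓ₁–ℓ₀ homotopy can lose a factor of order $m^{2/3}/\log m$, and a lower bound for low-degree tests matches the exponent $2/5$.

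**Mathematics Subject Classification.** 90C05, 90C26 and 68W25

**Keywords:** sparse optimization ; ℓ₀-norm ; linear inequalities ; smoothed analysis ; approximation algorithms

## Introduction

Let $F=\{x\in X\mid Ax\le b\}$, where $A\in\mathbb R^{m\times n}$ and $X$ is either $\mathbb R^n_+$ or $\mathbb R^n$. We allow $b_i=+\infty$, which deletes a constraint. When $F$ is non-empty, we consider

$$k:=\min_{x\in F}\|x\|_0 \tag{$P_0$}$$

and its convex surrogate

$$\min_{x\in F}\|x\|_1. \tag{$P_1$}$$

Problem $(P_0)$ is NP-hard [19]. It cannot be approximated within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms [1].

Haddou and Migot [9], following [21], attack $(P_0)$ by a homotopy. They start from a solution of $(P_1)$ and successively linearize a concave function $\sum_j\theta(x_j/r)$ while $r$ decreases. Their theory concerns global minimizers of the concave problems. Their experiments, on random systems of inequalities, count the non-zero components of the point actually computed. This leaves a basic question: how close to $k$ can a polynomial-time method bring that count?

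Known guarantees are mostly of two kinds. Recovery theorems identify a planted solution of a system of equations, by ℓ₁ minimization [6, 8] or by reweighting [7, 14]. They give no information once the planted solution is missed. Approximation theorems for sparse regression allow an error in the constraints or in the loss [19, 22, 4, 2], and often depend on a condition number; see [16] for a lower bound. We want an exactly feasible point, without assuming that the optimum is unique or identifiable.

We use the smoothed model of Spielman and Teng [23]:

$$A=M+\sigma G,\qquad |M_{ij}|\le1,\quad 0<\sigma\le1, \tag{1}$$

where $M$ is arbitrary and $G$ has independent standard Gaussian entries. Both $F$ and $k$ refer to the perturbed matrix. We set $N=m+n$ and $L=\lceil\log_2N\rceil$. The perturbation alone does not rescue $(P_1)$.

**Example 0.1.** *Take $X=\mathbb R^n_+$, $m=n$, $M_{ij}=-1$, $b_i=-1$ and $\sigma=1/(4\sqrt L)$. With probability tending to one, $k=1$, whereas every solution of $(P_1)$ has at least of order $n/L$ non-zero components (Proposition 5.1).*

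We call $b$ *oblivious* if $b=Ax^\circ+\xi$, where $x^\circ$ and $\xi$ are fixed in advance. This covers a fixed $b$, with $x^\circ=0$, as well as the planted and noisy right-hand sides used in [9]. We prove the following results in model (1).

- For oblivious $b$, at most $2n$ linear programs give, with high probability, a point of $F$ with $O(L^6k/\sigma^2)$ non-zero components. For fixed $b$, one linear program suffices (Theorem 3.1).
- Under the planted clique hypothesis of [17], the factor $\sigma^{-2}$ cannot be replaced by $\sigma^{-2+\eta}$, whatever the power of $L$ (Theorem 5.1).
- With high probability, for all $b$ simultaneously, polynomially many linear programs give a point with $O\big(L^7\min\{k^2/\sigma^2,(km^2/\sigma^2)^{1/3}\}\big)$ non-zero components (Theorem 4.1). For standard Gaussian matrices and $k^2=o(n)$, a lower bound for low-degree tests matches both terms (Theorem 5.2).

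The main argument uses one principle twice. If a random system is satisfied by a nearly sparse vector, then few of its inequalities are nearly tight. Applied to $Ax\le b$, this shows that the dual solution of a weighted ℓ₁ problem is nearly sparse. Applied to the dual constraints, which are random when the weights are, it shows that the primal solution is exactly sparse.

The idea that perturbations create slack appears in [5, 3]. The slack obtained there is inverse polynomial in the dimensions, which is too small for our purpose. Our tools are Maurey's sampling argument [20] and Vapnik–Chervonenkis symmetrization [24]. Random ℓ₁ weights were used for variable selection in [18], and the penalty on selected variables is removed in [25]. The search for poorly determined variables in Section 4 is related to [12].

Section 1 introduces the method. Section 2 bounds the sparsity of its subproblems on any polyhedron. Section 3 proves the approximation estimates, and Section 4 gives a second algorithm for arbitrary right-hand sides. Section 5 contains the lower bounds.

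## 1 A reweighting method

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. A vector is $q$-sparse if it has at most $q$ non-zero components. We may assume that $N$ is large, by increasing $C$. We also assume $k\ge1$, since otherwise our first iterate is $0$.

Draw once, independently of $A$, independent weights $w_1,\dots,w_n\in\{1,1+1/L,\dots,2\}$ with

$$\mathbb P(w_j\le 2-l/L)=2^{-l},\qquad l=0,\dots,L.$$

Put $\tau=1/(3L)$. An interval of length $2\tau$ contains at most one atom of this law, so

$$\mathbb P(w_j\le t+\tau)\le2\,\mathbb P(w_j<t-\tau)+1/N\qquad\forall t\in\mathbb R. \tag{2}$$

For $U\subset\{1,\dots,n\}$, let $\|x\|_U=\sum_{j\notin U}w_j|x_j|$, and note that $\|x_{U^c}\|_1\le\|x\|_U$. Our subproblem is the linear program

$$\rho=\min_{x\in F}\|x\|_U. \tag{$P_U$}$$

**Algorithm [Accumulate].** Start from $z=0$ and repeat the following steps.

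1. Set $U=\{j\mid z_j\ge1\}$. Compute a solution $\hat x$ of $(P_U)$ and its value $\rho$.
2. If $\rho=0$, stop. Otherwise add $w_j|\hat x_j|/\rho$ to $z_j$ for every $j\notin U$.

Return the sparsest iterate.

**Remark 1.1.** The cost of $|x_j|$ is $w_j\theta'(z_j)$, where $\theta(t)=\min(t,1)$ and $\theta'$ is the right derivative. The method is thus a variant of successive linearization, and the non-increasing value $\rho$ plays the role of $r$. It differs from [9] by its random weights and its memory of earlier iterates. It needs neither $k$ nor $\sigma$.

**Lemma 1.1.** *[Accumulate] stops after at most $2n$ iterations. In one of its first $4k$ iterations, $\operatorname{card}(U)<4k$ and either $\rho=0$ or there is $h$ such that*

$$\hat x+h\in F,\qquad \|h\|_U\le2\rho,\qquad \|\hat x+h\|_U\le2\rho,\qquad \|h\|_2\ge\frac{\rho}{4\sqrt k}. \tag{3}$$

*Proof.* Each update increases $\sum_jz_j$ by one, and $z_j<2$ at all times. This gives the first claim, and shows that $\operatorname{card}(U)<4k$ during the first $4k$ iterations.

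Let $x^*$ solve $(P_0)$, with support $S$. Since $\sum_{j\in S}z_j<2k$, one of these iterations has either $\rho=0$ or

$$\sum_{j\in S\setminus U}w_j|\hat x_j|<\rho/2. \tag{4}$$

In the second case, put $t=\rho/\|x^*\|_U\in\,]0,1]$ and $h=t(x^*-\hat x)$. Convexity and the triangle inequality give the first three properties in (3). By (4), $\sum_{j\in S\setminus U}w_j|h_j|\ge\rho-t\rho/2\ge\rho/2$. Hence $\|h_S\|_1\ge\rho/4$, and Cauchy–Schwarz gives the last property. □

## 2 Sparsity of the subproblems

We first record two classical tools in the form that we need.

**Lemma 2.1.** *Let $Z_1,\dots,Z_p$ be independent random vectors, and let $\mathcal H$ be a family of sequences of sets $H=(H_1,\dots,H_p)$. Put $\nu(H)=\operatorname{card}\{i\mid Z_i\in H_i\}$ and $\mu(H)=\mathbb E\,\nu(H)$. Assume that, for any points $z_i,z_i'$, the pattern $(1_{z_i\in H_i},1_{z'_i\in H_i})_{i\le p}$ takes at most $e^\Delta$ values as $H$ varies, where $\Delta\ge L$. Then, with probability at least $1-4N^{-4}$,*

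$$\nu(H)\le C(\mu(H)+\Delta)\quad\text{and}\quad\mu(H)\le C(\nu(H)+\Delta)\qquad\forall H\in\mathcal H.$$

*Proof.* Let $\nu'$ be the count for an independent copy $(Z_i')$. Exchanging each pair $Z_i,Z'_i$ at random preserves the joint law and the sum $\nu+\nu'$. By Hoeffding's inequality and a union bound over the patterns, all $H$ satisfy

$$|\nu-\nu'|\le\sqrt{8\Delta(\nu+\nu')}\le(\nu+\nu')/2+4\Delta,$$

except with probability $2e^{-3\Delta}\le2N^{-4}$. In that case $\nu\le3\nu'+8\Delta$ and $\nu'\le3\nu+8\Delta$.

For a given $H$, Chebyshev's inequality gives $|\nu'-\mu|\le\sqrt{2\mu}\le\mu/2+1$ with probability at least $1/2$. So, for $C$ large, whenever the first sample violates the conclusion, the exceptional event has conditional probability at least $1/2$. □

In our applications $p\le N$, and membership in $H_i$ is decided by the signs of a bounded number of functions that are affine in a $q$-sparse vector and a scalar. There are at most $N^q$ supports, and $d$ affine functions on $\mathbb R^{q+1}$ have at most $(2d+1)^{q+1}$ sign patterns. We can therefore take $\Delta=CqL$. For intersections of $L$ such sets we can take $\Delta=CqL^2$. The conclusion then holds for all $1\le q\le N$ with probability $1-O(N^{-3})$.

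**Lemma 2.2.** *Assume $|A_{ij}|\le R$. Given $v\in\mathbb R^n$, a set $U$, a unit vector $e$ and $r>0$, there is $\tilde v$, equal to $v$ on $U$, such that*

$$\|A(v-\tilde v)\|_\infty\le r,\qquad |e^T(v-\tilde v)|\le r/R,\qquad \|\tilde v\|_0\le\operatorname{card}(U)+CLR^2\|v_{U^c}\|_1^2/r^2.$$

*The same statement holds for $A^T$.*

*Proof.* Let $\alpha=\|v_{U^c}\|_1$. If $R\alpha\le r$, replace $v_{U^c}$ by $0$. Otherwise draw $j\notin U$ with probability $|v_j|/\alpha$, and consider $\alpha\operatorname{sign}(v_j)$ times the $j$-th basis vector. Replace $v_{U^c}$ by the average of $\lceil8LR^2\alpha^2/r^2\rceil$ independent copies of this vector. By Hoeffding's inequality, each of the $m+1$ required bounds fails with probability at most $2e^{-4L}$. Some outcome therefore satisfies all of them. □

We also recall linear programming duality. Put $\gamma_j(y)=-(A^Ty)_j$ if $X=\mathbb R^n_+$, and $\gamma_j(y)=|(A^Ty)_j|$ if $X=\mathbb R^n$. Suppose that $\hat x$ minimizes $\sum_j\omega_j|x_j|$ over $F$, with $\omega\ge0$. Then there is $y\ge0$, vanishing where $b_i=+\infty$, such that

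$$\gamma_j(y)\le\omega_j\ \ \forall j,\qquad \gamma_j(y)=\omega_j\ \text{ if }\hat x_j\ne0,\qquad y^Tb=-\sum_j\omega_j|\hat x_j|\le0. \tag{5}$$

For $\bar x\in F$, let $s(\bar x,r)$ be the number of constraints whose slack $(b-A\bar x)_i$ is less than $r$. The next theorem holds for any matrix. The algorithm does not need to know the point $\bar x$.

**Theorem 2.1 (Random weights give sparse solutions).** *Let $A$ be any matrix with $|A_{ij}|\le R$. With probability $1-O(N^{-3})$ over $w$, for all $b$, $U$, $\bar x\in F$ and $r>0$, every solution $\hat x$ of $(P_U)$ satisfies*

$$\|\hat x\|_0\le\operatorname{card}(U)+CL\Big(1+s(\bar x,r)+L^3R^2\,\frac{\|\bar x\|_U^2}{r^2}\Big).$$

*Proof.* Apply Lemma 2.1 to the variables $w_j$ and to the two families

$$H_j=\,]-\infty,\gamma_j(y)+\tau],\qquad H'_j=\,]-\infty,\gamma_j(y)-\tau[,$$

where $y$ is $q$-sparse. If $\nu(H')=0$, then $\mu(H')\le CqL$. By (2), $\mu(H)\le2\mu(H')+1$, and so $\nu(H)\le CqL$. Thus, for every $q\ge1$ and every $q$-sparse $y$,

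$$\gamma_j(y)\le w_j+\tau\ \ \forall j\quad\Longrightarrow\quad\operatorname{card}\{j\mid w_j\le\gamma_j(y)+\tau\}\le CqL. \tag{6}$$

Now let $y$ satisfy (5) for the costs $\omega_j=w_j1_{j\notin U}$. Then

$$y^T(b-A\bar x)\le-y^TA\bar x\le\sum_j\gamma_j(y)|\bar x_j|\le\|\bar x\|_U.$$

Let $I$ be the set of constraints counted by $s(\bar x,r)$. All terms on the left are non-negative, so $\|y_{I^c}\|_1\le\|\bar x\|_U/r$.

Apply Lemma 2.2 to $A^T$, with the set $I$ and precision $\tau$. We obtain a vector $\tilde y$ with $|\gamma_j(\tilde y)-\gamma_j(y)|\le\tau$ for all $j$ and

$$\|\tilde y\|_0\le s(\bar x,r)+CL^3R^2\|\bar x\|_U^2/r^2.$$

This vector satisfies the premise of (6). By (5), every $j\notin U$ with $\hat x_j\ne0$ is counted in the conclusion of (6). □

## 3 Approximation estimate

We now return to model (1), and show that it provides the points $\bar x$ required by Theorem 2.1.

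**Lemma 3.1.** *With probability $1-O(N^{-3})$, the following properties hold for all $q\ge1$ and $r>0$.*

*(a) All entries satisfy $|G_{ij}|\le3\sqrt L$, and hence $|A_{ij}|\le R:=4\sqrt L$.*

*(b) If $v\neq0$ is $q$-sparse, then*

$$\operatorname{card}\{i\mid |(Av)_i|\le r\}\le C\Big(\frac{mr}{\sigma\|v\|_2}+qL\Big).$$

*(c) If $v^1,\dots,v^L$ are $q$-sparse and the matrix $V=(v^1,\dots,v^L)$ has an $L\times L$ minor of modulus at least $(2r/\sigma)^L$, then*

$$\operatorname{card}\{i\mid \max_l|(Av^l)_i|\le r\}\le CqL^2.$$

*(d) For a given oblivious $b=Ax^\circ+\xi$: if $x$ is $q$-sparse, $r\le\sigma\|x-x^\circ\|_2/\sqrt L$ and $(b-Ax)_i\ge-r$ for all $i$, then*

$$\operatorname{card}\{i\mid(b-Ax)_i\le2r\}\le CqL.$$

*Proof.* Part (a) is a union bound. For the other parts we apply Lemma 2.1 to the rows of $A$, so only the expected counts have to be estimated.

In (b), the variable $(Av)_i$ has density at most $1/(\sigma\|v\|_2)$.

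In (c), the vector $((Av^l)_i)_{l\le L}$ has density at most $(2\pi\sigma^2)^{-L/2}\det(V^TV)^{-1/2}$. By the Cauchy–Binet formula, it lies in $[-r,r]^L$ with probability at most $(2\pi)^{-L/2}\le1/N$. The expected count is at most one.

In (d), each finite slack is Gaussian with standard deviation $\sigma\|x-x^\circ\|_2\ge r\sqrt L$. The standard normal distribution function satisfies

$$\Phi(t+3/\sqrt L)\le e^{12}\Phi(t)+1/N.$$

Indeed, for $t\ge-3\sqrt L$ this follows from $(\log\Phi)'(u)\le1+\max(-u,0)$. For smaller $t$, the left-hand side is at most $\Phi(-2\sqrt L)\le1/N$.

No slack is below $-r$, so Lemma 2.1 bounds the expected number of such slacks by $CqL$. By the last display, the expected number of slacks at most $2r$ is also at most $CqL$. A second use of Lemma 2.1 bounds their actual number. □

In the rest of this section and in Section 4, we work on the events of Lemma 3.1 and of Theorem 2.1, the latter applied conditionally on $A$. Their intersection has probability at least $1-1/N$. On it, whenever $\bar x\in F$ and $\|\bar x\|_U\le2\rho$,

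$$\|\hat x\|_0\le\operatorname{card}(U)+CL\big(1+s(\bar x,r)+L^4\rho^2/r^2\big). \tag{7}$$

**Theorem 3.1 (Oblivious right-hand sides).** *Let $A$ follow (1) and let $b=Ax^\circ+\xi$ be oblivious. With probability at least $1-1/N$, either $F$ is empty or [Accumulate] returns $x\in F$ with*

$$\|x\|_0\le C\,\frac{L^6}{\sigma^2}\,k.$$

*If $x^\circ=0$, the first iterate already satisfies this bound.*

*Proof.* Consider the iteration given by Lemma 1.1. If $\rho=0$, then $\hat x$ is supported in $U$ and we are done. Otherwise, by (3), one of the points $\hat x$ and $\hat x+h$, which we call $\bar x$, satisfies

$$\bar x\in F,\qquad\|\bar x\|_U\le2\rho,\qquad\|\bar x-x^\circ\|_2\ge\rho/(8\sqrt k). \tag{8}$$

Put $r=\sigma\rho/(16\sqrt{kL})$. Apply Lemma 2.2 to $\bar x$, with $e$ the direction of $\bar x-x^\circ$. The resulting vector $\tilde x$ is $q$-sparse with $q\le CL^3k/\sigma^2$, and

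$$\|\tilde x-x^\circ\|_2\ge\frac{\rho}{8\sqrt k}-\frac rR\ge\frac{\rho}{16\sqrt k}=\frac{r\sqrt L}{\sigma}.$$

All slacks of $\tilde x$ are at least $-r$. Every constraint counted by $s(\bar x,r)$ has slack at most $2r$ at $\tilde x$. Lemma 3.1(d) therefore gives $s(\bar x,r)\le CL^4k/\sigma^2$, and (7) gives the result.

Finally, let $x^\circ=0$ and consider the first iteration, where $U=\emptyset$ and $\rho>0$. If (4) holds, the proof of Lemma 1.1 gives (3), and hence (8). If (4) fails, then $\|\hat x\|_2\ge\rho/(4\sqrt k)$, so (8) holds with $\bar x=\hat x$. □

When $b$ depends arbitrarily on $A$, Lemma 3.1(d) is no longer available. The same algorithm still has a guarantee.

**Proposition 3.1.** *Let $A$ follow (1). With probability at least $1-1/N$, for every $b$ such that $F\neq\emptyset$, [Accumulate] returns $x\in F$ with $\|x\|_0\le CL^5(km^2/\sigma^2)^{1/3}$.*

*Proof.* As before, we may assume that $\rho>0$ and that (3) holds. The columns of $A$ on the support of a sparsest point are linearly independent, so $k\le m$. Put

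$$\lambda=2(m\sqrt k/\sigma)^{1/3}\ge2\sqrt k,\qquad r=\rho/\lambda,\qquad\bar x=\hat x+h/2.$$

If constraint $i$ has slack less than $r$ at $\bar x$, its slacks at $\hat x$ and $\hat x+h$ both lie in $[0,2r]$. Hence $|(Ah)_i|\le2r$.

Apply Lemma 2.2 to $h$, with $e$ its direction. The resulting vector $\tilde h$ is $CL^2\lambda^2$-sparse and has $\|\tilde h\|_2\ge\rho/(8\sqrt k)$. On the rows just considered, $|(A\tilde h)_i|\le3r$. By Lemma 3.1(b),

$$s(\bar x,r)\le C\Big(\frac{m\sqrt k}{\sigma\lambda}+L^3\lambda^2\Big)\le CL^3\lambda^2.$$

Now (7) gives $\|\hat x\|_0\le CL^5\lambda^2$. □

## 4 Algorithm for arbitrary right-hand sides

A well-chosen $b$ can keep the useful variables out of the iterates, as Proposition 5.1 will show for the homotopy. We therefore look for the variables that can be large at a nearly optimal point of $(P_U)$.

**Algorithm [Probe].** For each $\kappa=1,\dots,n$, start from $U=\emptyset$ and perform the following steps at most $\kappa+1$ times.

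1. Compute a solution $\hat x$ of $(P_U)$ and its value $\rho$. If $\rho=0$, go to the next $\kappa$.
2. Add to $U$ the set
$$J=\Big\{j\notin U\ \Big|\ \exists x\in F:\ \|x\|_U\le2\rho,\ |x_j|\ge\frac{\rho}{4\kappa}\Big\}.$$

Return the sparsest of these iterates and of the output of [Accumulate].

Membership in $J$ is decided by at most two linear programs, so the algorithm solves $O(n^3)$ linear programs in all.

**Theorem 4.1 (All right-hand sides).** *Let $A$ follow (1). With probability at least $1-1/N$, for every $b$ such that $F\ne\emptyset$, [Probe] returns $x\in F$ with*

$$\|x\|_0\le CL^7\min\Big\{\frac{k^2}{\sigma^2},\Big(\frac{km^2}{\sigma^2}\Big)^{1/3}\Big\}\le CL^7\sigma^{-6/5}m^{2/5}\,k.$$

*Proof.* The second inequality follows from $\min(\alpha,\beta)\le\alpha^{2/5}\beta^{3/5}$. By Proposition 3.1, it remains to prove the bound $CL^7k^2/\sigma^2$. We consider the run with $\kappa=k$ and proceed in three steps.

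*Step 1: each update adds a useful variable.* Let $x^*$ solve $(P_0)$, with support $S$, and suppose $\rho>0$. Put $t=\rho/\|x^*\|_U$ and $x'=(1-t)\hat x+tx^*$. Then $x'\in F$ and $\|x'\|_U\le2\rho$. Some $j\in S\setminus U$ satisfies $t|x_j^*|\ge\rho/(2k)$. For this index, $|x'_j|+|\hat x_j|\ge\rho/(2k)$, so $j\in J$.

The run therefore reaches $\rho=0$ after at most $k$ updates. If all its sets $J$ have fewer than $200kL$ elements, the last iterate is $200k^2L$-sparse and we are done. Otherwise, consider the first iteration with $\operatorname{card}(J)\ge200kL$. At its start, $\operatorname{card}(U)\le200k^2L$. We show that its solution $\hat x$ is sparse.

*Step 2: a large set $J$ gives $L$ independent directions.* Remove from $J$ the indices with $|\hat x_j|>\rho/(8k)$. There are at most $8k$ of them, so a set $J'$ of at least $192kL$ indices remains. For $j\in J'$, let $x^j$ be a point showing that $j\in J$, and put $v^j=x^j-\hat x$. Then

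$$|v^j_j|\ge\rho/(8k),\qquad\|v^j_{U^c}\|_1\le3\rho.$$

For a uniformly random subset $Q'\subset J'$ of size $2L$,

$$\mathbb E\sum_{j\in Q'}\ \sum_{l\in Q'\setminus\{j\}}|v^j_l|\le2L\cdot3\rho\cdot\frac{2L}{192kL}=2L\,\frac{\rho}{32k}.$$

Hence there is a set $Q$ of $L$ indices such that $\sum_{l\in Q\setminus\{j\}}|v_l^j|\le\rho/(16k)$ for all $j\in Q$. By Gershgorin's theorem, every eigenvalue of $(v^j_l)_{j,l\in Q}$ has modulus at least $\rho/(16k)$. Thus

$$|\det(v^j_l)_{j,l\in Q}|\ge\big(\rho/(16k)\big)^L. \tag{9}$$

*Step 3: an average has few nearly tight constraints.* Put

$$\bar x=\frac12\hat x+\frac1{2L}\sum_{j\in Q}x^j,\qquad r=\frac{\sigma\rho}{96kL}.$$

Then $\bar x\in F$ and $\|\bar x\|_U\le2\rho$. If constraint $i$ has slack less than $r$ at $\bar x$, its slacks at $\hat x$ and at all the $x^j$ lie in $[0,2Lr]$. Hence $|(Av^j)_i|\le2Lr$ for all $j\in Q$.

Apply Lemma 2.2 to each $v^j$, with the set $U\cup Q$ and precision $Lr$. The resulting vectors $\tilde v^j$ are $CL^2k^2/\sigma^2$-sparse and have the same minor (9). On the rows just considered, $|(A\tilde v^j)_i|\le3Lr$. Since $2\cdot3Lr/\sigma=\rho/(16k)$, Lemma 3.1(c) applies and gives $s(\bar x,r)\le CL^4k^2/\sigma^2$. By (7), $\|\hat x\|_0\le CL^7k^2/\sigma^2$. □

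## 5 Lower bounds

In this section $X=\mathbb R^n_+$. We begin with the existing methods.

**Lemma 5.1.** *Let $\Gamma$ be a standard Gaussian matrix with $p\le N$ rows and at most $N$ columns. With probability $1-O(N^{-3})$, every $x\neq0$ with $\max_i(\Gamma x)_i\le\|x\|_2$ has at least $cp/L$ non-zero components.*

*Proof.* Apply Lemma 2.1 to the rows of $\Gamma$, with $H_i=\{a\mid a^Tx>\|x\|_2\}$. Here $\nu(H)=0$ and $\mu(H)=p\,\Phi(-1)$, so $p\le C\|x\|_0L$. □

**Proposition 5.1.** *The following statements hold with probability tending to one.*

*(a) In Example 0.1, $k=1$ and every solution of $(P_1)$ has at least $cn/L$ non-zero components.*

*(b) Let $A$ be standard Gaussian with $n=2m$. There is $b$ with $k=1$ and the following property. Let $\theta$ be differentiable, non-decreasing and concave, with $\theta'(0)>0$. Let $x^0$ solve $(P_1)$, and let $x^{t+1}$ minimize $\sum_j\theta'(x^t_j/r_t)x_j$ over $F$, for arbitrary $r_t>0$. Then $\|x^t\|_0\ge cm^{2/3}/L$ for all $t$.*

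*Proof.* (a) By Lemma 3.1(a), all entries of $A$ are negative, so $k=1$. A solution of $(P_1)$ is a multiple of a probability vector $u$ that minimizes $\max_i(Gu)_i$. The uniform vector shows that this minimum is at most $3\sqrt{L/n}$. Either $\|u\|_0>n/(9L)$, or $\|u\|_2\ge3\sqrt{L/n}$ and Lemma 5.1 applies.

(b) Let $I=\{i\mid-m^{-1/3}\le A_{i1}<0\}$. With probability tending to one, $m^{2/3}/3\le\operatorname{card}(I)\le m^{2/3}/2$. Put $b_i=-1$ on $I$ and $b_i=+\infty$ elsewhere. A multiple of the first basis vector is feasible, so $k=1$.

Let $\Gamma$ be the submatrix with rows $I$ and columns $2,\dots,n$. It is standard Gaussian given the first column of $A$. By Lemma 5.1, every feasible point with $x_1=0$ has at least $cm^{2/3}/L$ non-zero components. The same lemma applied to $-\Gamma^T$ gives $\|y\|_2\le\max_{j\ge2}\gamma_j(y)$ for all $y$ supported in $I$, because $\operatorname{card}(I)=o(n/L)$.

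Consider costs with $0\le\omega_j\le\omega_1$ and $\omega_1>0$, and let $y$ satisfy (5). Then $\|y\|_2\le\omega_1$, so

$$\gamma_1(y)\le m^{-1/3}\sqrt{\operatorname{card}(I)}\,\|y\|_2<\omega_1.$$

Every minimizer therefore has $x_1=0$. Since $\theta'$ is largest at $0$, induction gives $x_1^t=0$ for all $t$. □

We turn to arbitrary polynomial-time algorithms. We use the following assumption of Manurangsi, Rubinstein and Schramm [17].

**Hypothesis (PC).** *There is $\delta\in\,]0,1/2[$ such that no randomized algorithm running in time $n_0^{o(\log n_0)}$ distinguishes, with both error probabilities at most $1/3$, a uniformly random graph on $n_0$ vertices from one with a planted clique of size $\lceil n_0^\delta\rceil$.*

**Theorem 5.1 (The exponent 2 is optimal).** *Assume (PC), and let $\eta\in\,]0,2[$ and $C_0>0$. No polynomial-time randomized algorithm has the following property for all $M$ and $\sigma$ in (1) and all fixed $b$: with probability at least $3/4$, either $F$ is empty or the algorithm returns $x\in F$ with $\|x\|_0\le\sigma^{-2+\eta}L^{C_0}k$.*

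*Proof.* Let $\mathcal G$ be the input graph, and put

$$\ell=\lceil\log\log n_0\rceil,\quad \ell'=\lfloor\delta\ell/4\rfloor,\quad d=\lceil2\ell\log_2n_0\rceil,\quad p=4d,\quad K=2^{\lfloor\ell'^2/4\rfloor-1}.$$

Then $K=n_0^{o(1)}$, and $K$ exceeds every fixed power of $\log n_0$. The probabilistic claims below hold with probability tending to one.

*Step 1: a randomized graph product, as in [17].* Form $p$ groups, each of $\lceil n_0^{(1-3\delta/4)\ell}\rceil$ independent uniform $\ell$-tuples of vertices. Call these tuples nodes. Their number is $T\le n_0^{(1-\delta/2)\ell}$. Join two nodes of different groups if their entries together form a clique of $\mathcal G$.

In the planted case, a tuple lies inside the planted clique with probability at least $n_0^{-(1-\delta)\ell}$. Each group then contains such a tuple, so the new graph has a clique with one node in each group.

Consider the unplanted case, and let $t\le2K$. The probability that $t$ given nodes have fewer than $t\ell'$ distinct entries is at most

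$$2^{t\ell}(t\ell/n_0)^{(1-\delta/4)t\ell}=n_0^{-(1-\delta/4-o(1))t\ell}.$$

A union bound over $t$ and the $T^t$ choices excludes this event. By Hall's theorem, any $t\le2K$ nodes can then be assigned pairwise disjoint sets of $\ell'$ of their own entries. Consequently, $e$ specified edges between these nodes require $e\ell'^2$ distinct edges of $\mathcal G$. For $e=\lceil dt/2\rceil$, the expected number of subgraphs with $t$ nodes and $e$ edges is at most

$$T^t\big(t^22^{-\ell'^2}\big)^e\le\big(T2^{-d/2}\big)^t\le n_0^{-\delta\ell t/2}.$$

So every subgraph on at most $2K$ nodes has a node of degree less than $d$. Removing such nodes one at a time orients its edges with all out-degrees at most $d$.

*Step 2: the polyhedron.* Introduce non-negative variables $x_v$ for the nodes and $x_{vv'}$ for the edges. Let $Bx=\beta$ be the system

$$\sum_vx_v=p,\qquad\sum_{v'\in P,\ v'\sim v}x_{vv'}=x_v\quad\text{for each node }v\text{ and each group }P\not\ni v. \tag{10}$$

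Each column of $B$ has at most $p$ non-zero entries, all equal to $\pm1$. Add zero rows until the number of rows is a power of two, and let $\Omega$ be a Hadamard matrix of that order. Then $\|z\|_2\le\|\Omega z\|_\infty$ for all $z$. Define

$$M=\frac1p\begin{pmatrix}\Omega B\\-\Omega B\end{pmatrix},\qquad b=\frac1p\begin{pmatrix}\Omega\beta\\-\Omega\beta\end{pmatrix}+\epsilon\mathbf 1,\qquad\epsilon=\frac1{10p^2\sqrt K},\qquad\sigma=\frac{\epsilon}{3p^2\sqrt L}.$$

We have $|M_{ij}|\le1$, and Lemma 3.1(a) gives $\|\sigma Gx\|_\infty\le\epsilon\|x\|_1/p^2$ for all $x$. In the planted case, the indicator of the nodes and edges of the clique solves (10) and has at most $p^2$ non-zero components. It is therefore feasible, and $k\le p^2$.

*Step 3: no $K$-sparse point exists in the unplanted case.* Suppose that $x\in F$ is $K$-sparse. Let $V$ and $W$ be the sums of its node and edge variables, and let $E=\|Bx-\beta\|_1$. The vector $Bx-\beta$ has at most $Kp+1\le Kp^2$ non-zero entries. Hence

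$$E\le p\sqrt K\,\|\Omega(Bx-\beta)\|_\infty\le\frac1{10}\Big(1+\frac{V+W}{p^2}\Big). \tag{11}$$

Orient the edges in the support of $x$ as in Step 1. The edges leaving a node reach at most $d$ groups, so the corresponding rows of (10) give $W\le dV+E$. Substituting in (11) yields $E\le(1+V)/9$. The first row of (10) gives $V\ge p-E$. It follows that $V\ge1$ and $E\le2V/9$.

Summing the other rows of (10) gives $2W\ge(p-1)V-E$. Therefore $(2d-1)V\le3E\le2V/3$, a contradiction.

*Step 4: conclusion.* We have $N=n_0^{O(\ell)}$ and $\sigma^{-2}=900p^8LK$, where $p$ and $L$ are $O(\log^2n_0)$. Thus $\sigma^{-2+\eta}L^{C_0}p^2\le K$ for large $n_0$. Run the assumed algorithm, and accept if it returns a $K$-sparse feasible point. This test takes time $n_0^{O(\log\log n_0)}$ and contradicts (PC). □

Our last result concerns Theorem 4.1. It rules out low-degree tests, a standard restricted model of computation [15], and is evidence rather than proof of hardness for general algorithms. The instance hides a sparse vector that is nearly orthogonal to many rows, an obstruction used for sparse regression in [13].

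**Theorem 5.2 (Low-degree bound).** *Let $k_0,K,D$ be positive integers with $k_0^2=o(n)$, $K\to\infty$ and*

$$2k_0\le K\le\min\big\{k_0^2/D,\ \tfrac13(k_0m^2)^{1/3}\big\}.$$

*There are two laws $\mathsf P$ and $\mathsf Q$ of $(A,b)$, under each of which $A$ is standard Gaussian, with the following properties.*

*(a) Under $\mathsf P$, $k\le k_0$. Under $\mathsf Q$, with probability tending to one, every point of $F$ has at least $cK/L$ non-zero components.*

*(b) Uniformly over all functions $f(A,b)$ that are polynomials of degree at most $D$ in $A$,*

$$|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|\le o(1)\sqrt{\operatorname{Var}_{\mathsf Q}f}.$$

*Proof.* The assumptions give $p:=K/m\le1/3$. Let $g$ be standard Gaussian, and choose $\epsilon$ with $\mathbb P(-\epsilon\le g<0)=p$. Then $\epsilon\le3p\le1$.

Under $\mathsf P$, draw a uniform set $S$ of $k_0$ indices and put $u=1_S/\sqrt{k_0}$. Set $b_i=-1$ if $-\epsilon\le(Au)_i<0$, and $b_i=+\infty$ otherwise. Under $\mathsf Q$, let $b$ have the same law but be independent of $A$. A multiple of $u$ is feasible under $\mathsf P$. Under $\mathsf Q$, at least $K/2$ constraints are finite with probability tending to one, and Lemma 5.1 applies. This proves (a).

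Let $\chi_l$ be the orthonormal Hermite polynomials. They satisfy $|\chi_l(t)|\le e^{t^2/4}$ [11]. For $l\ge1$, put

$$c_l=\frac{\big(\mathbb E[\chi_l(g)1_{-\epsilon\le g<0}]\big)^2}{p(1-p)}.$$

Then $mc_1\le\frac32m\epsilon^2p\le k_0$, and $mc_l\le3K$ for all $l$.

Given $u$, the likelihood ratio is a product over the rows $a_i$ of $A$. Expand each factor in the polynomials $\chi_l(a_i^Tu)$. For two unit vectors $u$ and $u'$, the terms of degree $l$ have inner product $c_l(u^Tu')^l$ in $L^2(\mathsf Q)$, and terms of different degrees are orthogonal. The projection of $d\mathsf P/d\mathsf Q$ on degrees at most $D$ therefore has squared norm $\mathbb E\,\psi_D(t/k_0)$. Here $t=\operatorname{card}(S\cap S')$ for two independent supports, and $\psi_D$ is the truncation at degree $D$ of

$$\psi(z)=\Big(1+\sum_{l\ge1}c_lz^l\Big)^m\le\exp(k_0z+6Kz^2),\qquad0\le z\le1/2.$$

Note that $D\le k_0/2$. If $t\le D$, this gives $\psi_D(t/k_0)\le e^{7t}$. If $t>D$, the coefficients being non-negative, $\psi_D(t/k_0)\le(t/D)^D\psi(D/k_0)\le e^{8t}$.

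The moment generating function of the hypergeometric variable $t$ is at most that of the binomial law with parameters $k_0$ and $k_0/n$ [10, Theorem 4]. Hence $\mathbb E\,e^{8t}\le\exp(e^8k_0^2/n)=1+o(1)$. The projection of $d\mathsf P/d\mathsf Q-1$ thus has norm $o(1)$, and Cauchy–Schwarz gives (b). □

**Remark 5.1.** Take $n=2m$, $k_0=\lfloor m^{2/5}\rfloor$, $D=m^{o(1)}$ and $K=\lfloor k_0^2/(3D)\rfloor$. An algorithm with factor $m^{2/5-\eta}$ for all $b$ would distinguish $\mathsf P$ from $\mathsf Q$. By (b), no polynomial of degree $D$ separates their means by a constant multiple of its standard deviation.

## 6 Conclusion and Outlook

In model (1) with oblivious right-hand sides, the sparsest point of a polyhedron can be approximated within $\sigma^{-2}$ times a polylogarithmic factor. Under (PC), this power of $\sigma$ is optimal. For arbitrary right-hand sides and standard Gaussian matrices, [Probe] achieves the factor $m^{2/5}$ up to logarithms, while the linearized homotopy can lose $m^{2/3}/\log m$.

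The powers of $L$ have not been optimized, and the bounds are informative only in high dimension. We do not know whether the deterministic homotopy of [9] satisfies a bound like Theorem 3.1 for some choice of parameters. It also remains open whether the barrier of Theorem 5.2 follows from (PC), and what its correct dependence on $\sigma$ is.
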